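# Computational limits of feature detection with FDR control at multiple resolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

When features are grouped in several ways, one wants a single selection whose false discovery rate (FDR) is controlled at every resolution. Yu, Ming, Xiao, Wang and Jing obtain one by combining a base procedure from each resolution, and they observe that conflicts between these procedures can destroy all power. This article determines how much of that loss can be avoided.

Suppose that the number of resolutions is fixed and that each base procedure errs on at most a fraction $\delta$, both in false discoveries and in misses. We measure a selection by its largest FDR or expected missed fraction over the resolutions, in the worst case over partitions and Gaussian linear models. With unlimited computation the optimal error is $(2+o(1))\delta$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the optimal error in polynomial time is governed by the least number $w$ of hierarchies into which the resolutions can be divided. It is $(2+o(1))\delta$ for $w=1$, of order $\delta\log(1/\delta)$ for $w=2$, and at least $1/3$ for $w\ge3$, however small $\delta>0$ is. For individual features together with $w\ge3$ crossed partitions, the best power that can be guaranteed at all resolutions in polynomial time at FDR level $\alpha$ tends to exactly $\min\{1,\alpha(w-1)/(w-2)\}$ as $\delta\to0$. The lower bounds allow full access to the data.

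## 1. Introduction

A scientific finding is often read at several resolutions. A genetic variant belongs to a gene and to a larger region. An association between a variant and a trait can also be grouped by trait, and by tissue if several tissues are measured. Selecting a feature therefore announces a discovery in each of several partitions, called layers. Multilayer FDR control asks that the false discovery rate [2] be small in all of them.

Procedures with this guarantee include the p-filter [3, 4], the multilayer knockoff filter [5] and the e-filter [6]. Yu et al. [1] allow each layer to use its own base detection procedure. Their flexible e-filter procedure (FEFP) converts the resulting lists into generalized e-values and filters them. They prove that FEFP returns either the features approved by every layer or nothing, and they call the second outcome the zero-power dilemma. Their stabilized procedure, SFEFP, averages over replications and has better power in simulations. A related method has since been developed for the Cox model [7].

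The guarantees in these works concern error control and stability. Recent theory characterizes valid and admissible FDR procedures through e-values [8, 9], and minimax lower bounds are available for a single layer [10]. To our knowledge, the following question is open. If every resolution can be analyzed almost perfectly on its own, can the results be reconciled almost perfectly?

The answer depends on how the layers are arranged. Let $w$ be the least number of nested families, or hierarchies, needed to contain them all. In the example above, genomic position alone gives $w=1$, adding traits gives $w=2$, and adding tissues gives $w=3$. For a fixed number of layers and base procedures with error at most $\delta$, we obtain the following optimal worst-case errors. The polynomial-time lower bounds for $w\ge2$ assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

| Hierarchies | Unlimited computation | Polynomial time |
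|---|---|---|
| $w=1$ | $(2+o(1))\delta$ | $(2+o(1))\delta$ |
| $w=2$ | $(2+o(1))\delta$ | $\Theta(\delta\log(1/\delta))$ |
| $w=3$ | $(2+o(1))\delta$ | $1/3+o(1)$ |
| $w\ge4$ | $(2+o(1))\delta$ | at least $(w-2)/(2w-3)$ |

There are three contributions. First, for one or two hierarchies we give polynomial-time procedures whose power tends to one in every layer as $\delta\to0$. Their FDR bounds require only that the base procedures control the FDR. FEFP and SFEFP have no such power guarantee, even for two nested layers.

Second, we show that this improvement cannot be extended to three hierarchies. At FDR level $0.1$, no polynomial-time procedure guarantees power above $0.2$ in all layers, although exhaustive search guarantees $1-2\delta$ when $\delta\le0.05$.

Third, for each $w\ge3$ we find the exact limiting trade-off between FDR and power for the easiest and the hardest arrangement of the layers.

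The closest results we know in multiple testing concern post hoc bounds. Computing the optimal bound from a general reference family is NP-hard [11], while forest-structured families are tractable [12]. Those results are about evaluating one given bound. Ours restrict the statistical performance of every efficient procedure, in the spirit of the lower bound for sparse regression in [13]. The tools borrowed from approximation algorithms are credited in Remarks 1 and 3.

Section 2 sets up the problem. Section 3 presents the procedures, Section 4 gives the lower bounds, and Section 5 discusses their scope. All proofs are in the appendices.

## 2. Preliminaries

### 2.1 Problem setup

We observe $\boldsymbol y=\boldsymbol X\boldsymbol\beta+\boldsymbol\epsilon$, where $\boldsymbol\epsilon\sim N(\boldsymbol 0,\boldsymbol I_n)$ and $\boldsymbol X$ is a fixed rational $n\times N$ matrix of full column rank. The set of relevant features is $\mathcal H=\{j:\beta_j\ne0\}$.

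There are $M\ge2$ layers. Each is a partition of $[N]$ into groups, and layer 1 consists of singletons. For $A\subseteq[N]$, let $A^{(m)}$ be the set of groups of layer $m$ that meet $A$. For finite sets, write
$$
\ell(A,B)=\frac{|A\setminus B|}{|A|\vee1},\qquad d(A,B)=\ell(A,B)\vee\ell(B,A).
$$
A selection $\mathcal S\subseteq[N]$ has
$$
\mathrm{FDR}^{(m)}=\mathbb E\,\ell(\mathcal S^{(m)},\mathcal H^{(m)}),\qquad 
\mathrm{FNR}^{(m)}=\mathbb E\,\ell(\mathcal H^{(m)},\mathcal S^{(m)}).
$$
Its power in layer $m$ is $1-\mathrm{FNR}^{(m)}$, and its *risk* is $\max_m(\mathrm{FDR}^{(m)}\vee\mathrm{FNR}^{(m)})$.

The arrangement of the layers is a fixed partial order $\preceq$ on $[M]$ with least element 1. We consider all systems of partitions in which layer $l$ refines layer $m$ whenever $l\preceq m$. A hierarchy is a chain of this order. The *width* $w$ is the largest number of pairwise incomparable layers. By Dilworth's theorem, it is also the least number of chains that partition $[M]$. Let $h$ be the largest number of layers incomparable with any one layer.

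**Definition 1.** A *problem* consists of such partitions, a model $(\boldsymbol X,\boldsymbol\beta)$, and a list $R^{(m)}$ of groups for each layer. The lists may depend on $\boldsymbol y$ and on each other in any way. The problem is *$\delta$-accurate* if $d(R^{(m)},\mathcal H^{(m)})\le\delta$ almost surely for every $m$.

The lists represent the outputs of the base procedures. We write $r_m=|R^{(m)}|$ and $\alpha_0^{(m)}=\mathbb E\,\ell(R^{(m)},\mathcal H^{(m)})$. Throughout, $\delta\in(0,1/2]$ is rational.

A *procedure* is a possibly randomized map from the partitions, $\boldsymbol X$, $\boldsymbol y$ and the lists to a selection. It may depend on $\delta$ and on the order. A polynomial-time procedure may read binary digits of $\boldsymbol y$ and toss coins with rational biases. It halts in time polynomial in $N$ and the encoding length of $\boldsymbol X$. We study three quantities:

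- $\rho^*(\delta)$ is the infimum, over all procedures, of the worst risk on $\delta$-accurate problems.
- $\rho(\delta)$ is the same infimum over polynomial-time procedures.
- $\Pi(\alpha,\delta)$ is the supremum of those $\pi$ for which some polynomial-time procedure has FDR at most $\alpha$ and power at least $\pi$ in every layer of every $\delta$-accurate problem.

Unless stated otherwise, asymptotic notation refers to $\delta\to0$ with the order fixed, uniformly in $N$.

### 2.2 Recap: Two hard covering problems

The assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$ says that no randomized polynomial-time algorithm decides satisfiability with bounded error. We use two published results.

**Fact 1** (Feige [14], in the form of [15, Proposition 3.2]). *Fix $\gamma\in(0,1/e)$. Given subsets of a finite set $\Omega$ and an integer $k$, it is NP-hard to distinguish the following cases: (i) some $k$ of the subsets cover $\Omega$; (ii) for every $t\ge0$, any $tk$ of them cover at most a fraction $1-e^{-t}+\gamma$ of $\Omega$.*

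The statement in [15] allows $t$ up to an arbitrary constant. For $t\ge\log(1/\gamma)$ the bound in (ii) is automatic.

A *Label Cover* instance is a bipartite graph $(U,V,E)$, regular on each side, with finite alphabets $\Sigma_U,\Sigma_V$ and a map $\psi_e:\Sigma_U\to\Sigma_V$ for each edge. A labeling $\lambda$ satisfies the edge $e=(u,v)$ if $\psi_e(\lambda(u))=\lambda(v)$. The *value* of the instance is the largest fraction of edges satisfied by one labeling.

**Fact 2** ([16, 17]; see [14, Section 2]). *There is a constant $c>0$ with the following property. For every integer $r\ge1$, a 3-CNF formula of size $s$ can be mapped in time $s^{O(r)}$ to a Label Cover instance. Its value is $1$ if the formula is satisfiable, and at most $2^{-cr}$ otherwise.*

## 3. Methodology

This section gives procedures that repair conflicting lists. They use the data only through the lists, so their guarantees do not require the linear model. We first show why discarding discoveries is not enough.

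**Example 3.1.** Let all layers $m\ge2$ share one partition, consisting of a large group of $\lceil1/\delta\rceil B$ features and $B$ singletons. Let every feature be relevant. Suppose that $R^{(1)}$ lists the features of the large group and that the other lists contain all groups. This problem is $\delta$-accurate.

FEFP gives e-value zero to features outside $R^{(1)}$, and so never selects them. The same holds for SFEFP when its replications return these lists. Their power in layer 2 is at most $1/(B+1)$, whatever the target levels and weights.

### 3.1 Exact repair

The *exact repair* returns a set $\mathcal S$ with
$$
d(\mathcal S^{(m)},R^{(m)})\le\delta\quad\text{for all }m,\tag{1}
$$
and returns $\emptyset$ if there is none.

**Proposition 1.** *On every problem, the exact repair has $\mathrm{FDR}^{(m)}\le\alpha_0^{(m)}+\delta$ for all $m$. On $\delta$-accurate problems its risk is at most $2\delta$. If $w=1$, it can be computed in time $N^{O(M)}$.*

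### 3.2 Repair by rounding

For $w\ge2$ we relax (1) to a linear program. It has a variable $x_v\in[0,1]$ for each group $v$ of each layer, and a variable $f_j^{(l)}\ge0$ for each layer $l$ and feature $j$. The variable $f_j^{(l)}$ measures how far $j$ represents its group in layer $l$. With $f^{(l)}(A)=\sum_{j\in A}f_j^{(l)}$ and $\delta'=\delta/(1-\delta)$, the constraints are
$$
\begin{aligned}
&x_v\le x_{v'} &&\text{whenever }v\subseteq v', &&\text{(L1)}\\
&f^{(l)}(g\cap v)\le x_v &&\text{for all }l,\ g\in R^{(l)}\text{ and all groups }v, &&\text{(L2)}\\
&\textstyle\sum_{v\text{ in layer }m,\ v\notin R^{(m)}}x_v\le\delta' r_m &&\text{for all }m, &&\text{(L3)}\\
&\textstyle\sum_{g\in R^{(l)}}\{1-f^{(l)}(g)\}\le\delta r_l &&\text{for all }l. &&\text{(L4)}
\end{aligned}
$$

The rounding uses pairs $(C,L)$, where $C$ is a chain and $L$ is a set of layers. In *two-chain mode*, two disjoint chains $C_1,C_2$ are given, and the pairs are $(C_1,C_2)$ and $(C_2,C_1)$. In *one-chain mode*, one chain $C$ is given, and the only pair is $(C,[M])$. A layer is *protected* if it belongs to some $C$, and *covered* if it belongs to some $L$. In both modes, protected layers are covered.

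**Algorithm 1 (Repair by rounding).** The input consists of the lists, $\delta$, a mode, an integer $K\ge1$ and a rational $\gamma\in(0,1/M)$.

1. Solve (L1)–(L4), and return $\emptyset$ if there is no solution. Otherwise set $T=\emptyset$.
2. Call $g\in R^{(l)}$ *active* if $f^{(l)}(g)\ge1-\gamma$. For $m\prec l$, let $U_{g,m}$ be the set of features of $g$ whose group in layer $m$ is unlisted. Obtain $F_g$ from $g$ by deleting every $U_{g,m}$ with $f^{(l)}(U_{g,m})\le\gamma$.
3. For each pair $(C,L)$, do the following.
   - Arrange the groups of $C$ as a tree under an added root with $x$-value 1.
   - Run $K$ independent rounds. In each round, mark the root, and independently mark each child $v'$ of a marked node $v$ with probability $x_{v'}/x_v$.
   - For each $l\in L$ and each active $g\in R^{(l)}$, look for a feature of $F_g$ whose groups in the layers of $C$ incomparable with $l$ are all marked in a single round. If there are such features, add one of them to $T$.
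4. Return $T$ if $|R^{(m)}\setminus T^{(m)}|\le\gamma r_m$ for every covered layer $m$. Otherwise return $\emptyset$.

**Theorem 1.** *Let $w\ge2$ and $b=\delta/\gamma+(e^{-1/h}+M\gamma)^K$. Algorithm 1 runs in polynomial time. On every problem, each protected layer satisfies*
$$
\mathrm{FDR}^{(m)}\le\frac{\alpha_0^{(m)}+(K+2M/\gamma)\delta'}{1-\gamma}.
$$
*On every $\delta$-accurate problem, each covered layer satisfies $\mathrm{FNR}^{(m)}\le\delta+(2+M/\gamma)b$.*

For a constant $a>0$, choose $K=\lceil a\log(1/\delta)\rceil$ and $\gamma\asymp\{\log(1/\delta)\}^{-1/3}$. On $\delta$-accurate problems the two bounds become
$$
\mathrm{FDR}^{(m)}\le(a+o(1))\,\delta\log\frac1\delta,\qquad
\mathrm{FNR}^{(m)}\le o\Big(\delta\log\frac1\delta\Big)+\delta^{a/h+o(1)}.\tag{2}
$$
When $w=2$, two-chain mode protects and covers all layers.

**Remark 1 (Comparison with existing rounding methods).** The marking in Step 3 is the group Steiner rounding of Garg, Konjevod and Ravi [18]. Its analysis by induction on height is standard; see, for example, [19]. Step 2 follows the filtering idea of Lin and Vitter [20]. Here each layer must be covered and kept nearly free of new groups at the same time. For this reason each hierarchy is covered by rounding on the other.

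## 4. Lower bounds and optimality

### 4.1 The optimal risk

**Theorem 2.** *For every order, $\rho^*(\delta)=(2+o(1))\delta$. If $w=1$, then also $\rho(\delta)=(2+o(1))\delta$. Assume now that $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*(a) If $w=2$, then*
$$
(1-o(1))\,\delta\log\frac1\delta\le\rho(\delta)\le(h+o(1))\,\delta\log\frac1\delta .
$$
*Moreover, for fixed $0<a<a'<1$ and all sufficiently small $\delta$, we have $\Pi(a\delta\log(1/\delta),\delta)\le1-\delta^{a'}$.*

*(b) If $w\ge3$, then $\rho(\delta)\ge(w-2)/(2w-3)\ge1/3$ for every $\delta$. If $w=3$, then $\rho(\delta)\to1/3$.*

For features grouped by rows and by columns we have $h=1$, so the leading constant in (a) is exact. By (2), the exponent $a$ in the trade-off is then exact as well.

### 4.2 The optimal power for three or more hierarchies

For $w\ge3$, define
$$
\Pi_w^+(\alpha)=\min\Big\{1,\frac{w-1}{w-2}\,\alpha\Big\},\qquad
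\Pi_w^-(\alpha)=\begin{cases}\min\{1,\ 2\alpha,\ \alpha+\tfrac13\},&w=3,\\[2pt] \min\{1,\ \tfrac{w}{w-1}\,\alpha\},&w\ge4.\end{cases}
$$
On $[0,1]$, the function $\Pi_w^-$ is the least concave majorant of the points
$$
(0,0),\qquad\Big(\frac{w-2}{w},\frac2w\Big),\qquad\Big(\frac{w-1}{w},1\Big),\qquad(1,1).\tag{3}
$$

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $w\ge3$ and $\alpha\in(0,1)$. Then*
$$
\Pi(\alpha,\delta)\le\Pi_w^+(\alpha)\quad\text{for every }\delta,\qquad\text{and}\qquad\lim_{\delta\to0}\Pi(\alpha,\delta)\ge\Pi_w^-(\alpha).
$$
*Both bounds are attained.*

*(a) If layers $2,\dots,M$ are pairwise incomparable, the limit equals $\Pi_w^+(\alpha)$.*

*(b) If layers $2,\dots,M$ form $w$ chains of at least two layers each, and layers in different chains are incomparable, the limit equals $\Pi_w^-(\alpha)$.*

In particular, for every order of width three and every $\alpha\le1/3$, the limiting power is $2\alpha$. For comparison, one may ignore the data and select everything with probability $\alpha$, and nothing otherwise. This has FDR at most $\alpha$ and power at least $\alpha$. By Theorem 3, no efficient procedure improves on this guarantee by more than the factor $(w-1)/(w-2)$.

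Under a stronger complexity assumption, the barrier persists when the base procedures are consistent as $N\to\infty$.

**Theorem 4.** *Assume that satisfiability has no bounded-error randomized algorithm running in time $\exp\{(\log s)^{O(1)}\}$. Let $w\ge3$, $\alpha,a\in(0,1)$, $\varepsilon>0$ and $\delta_N=\exp\{-(\log N)^a\}$. No polynomial-time procedure has FDR at most $\alpha$ and power at least $\Pi_w^+(\alpha)+\varepsilon$ in every layer of every $\delta_N$-accurate problem with $N$ sufficiently large.*

**Remark 2 (The lists need no oracle).** In the problems used for the computational lower bounds, the lists contain no false discoveries. With probability at least $1-2/N$, they equal the output of a Bonferroni procedure applied to $(\boldsymbol X,\boldsymbol y)$. For every $\boldsymbol\beta$, that procedure has familywise error rate at most $2/N$ over all layers together; see Appendix B.1. Thus each resolution is easy on its own. Since a procedure may ignore the lists, the lower bounds also cover all efficient methods based on p-values, knockoffs or e-closure.

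**Remark 3 (Source of the difficulty).** The data can show that a block of highly correlated features is relevant without showing which member is responsible. Reporting the block requires choosing a member, and that choice announces a group in every other layer. The true members may be concentrated in a few groups that the base procedures missed. With one crossing layer, finding such a concentrated choice is a set cover problem. With two, it contains the minimization form of Label Cover known as Min-Rep [21]. The tuples of edges and the random decoding of label lists in Appendix B.2 are standard devices from that literature.

## 5. Conclusion and discussion

We have determined how far the power loss identified in [1] can be removed when the base procedures are accurate. For one or two hierarchies, it can be made to vanish with $\delta$ in polynomial time. For three or more, a good coherent selection still exists, but no efficient procedure can always find one unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

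The lower bounds are worst-case statements. They use specially built partitions and nearly collinear blocks, and the power is lost in a group layer. They do not conflict with the good performance of SFEFP in the simulations of [1].

The repairs spend part of the FDR allowance on features with little individual support, a freedom of the FDR criterion discussed in [22]. Example 3.1 shows that going outside the lists is necessary for a power guarantee. The procedures that attain Theorem 3 give up error control in randomly chosen layers. They establish sharpness and are not recommended for practice.

Three questions remain. We have not determined the leading constant in Theorem 2(a) when $h>1$, or the limit in Theorem 3 for every order. It would also be useful to find geometric conditions on three crossed partitions under which efficient repair is possible.

## References

[1] Yu, C., Ming, R., Xiao, M., Wang, Z. and Jing, B. (2024). A generalized e-value feature detection method with FDR control at multiple resolutions. arXiv:2409.17039.

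[2] Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57.

[3] Barber, R. F. and Ramdas, A. (2017). The p-filter: multilayer false discovery rate control for grouped hypotheses. *J. R. Stat. Soc. B* 79.

[4] Ramdas, A., Barber, R. F., Wainwright, M. J. and Jordan, M. I. (2019). A unified treatment of multiple testing with prior knowledge using the p-filter. *Ann. Statist.* 47.

[5] Katsevich, E. and Sabatti, C. (2019). Multilayer knockoff filter: controlled variable selection at multiple resolutions. *Ann. Appl. Stat.* 13.

[6] Gablenz, P. and Sabatti, C. Catch me if you can: signal localization with knockoff e-values. arXiv:2306.09976.

[7] Zhang, J., Li, C. and Weng, H. Multilayer false discovery rate control for the Cox model via data-splitting-based e-values. arXiv:2612.43257.

[8] Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.

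[9] Sun, L. and Wang, R. Admissibility and complete classes for false discovery rate control with e-values. arXiv:2607.14380.

[10] Rabinovich, M., Ramdas, A., Jordan, M. I. and Wainwright, M. J. Optimal rates and tradeoffs in multiple testing. arXiv:1705.05391.

[11] Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc confidence bounds on false positives using reference families. *Ann. Statist.* 48.

[12] Durand, G., Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc false positive control for structured hypotheses. *Scand. J. Stat.* 47.

[13] Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

[14] Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. *J. ACM* 45.

[15] Ezra, T., Feldman, M. and Schlesinger, M. (2024). On the (in)approximability of combinatorial contracts. *ITCS*. arXiv:2311.18425.

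[16] Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *J. ACM* 45.

[17] Raz, R. (1998). A parallel repetition theorem. *SIAM J. Comput.* 27.

[18] Garg, N., Konjevod, G. and Ravi, R. (2000). A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms* 37.

[19] Dinitz, M., Kortsarz, G. and Li, S. Degrees and network design: new problems and approximations. arXiv:2302.11475.

[20] Lin, J.-H. and Vitter, J. S. (1992). $\epsilon$-approximations with minimum packing constraint violation. *STOC*.

[21] Kortsarz, G. (2001). On the hardness of approximating spanners. *Algorithmica* 30.

[22] Finner, H. and Roters, M. (2001). On the false discovery rate and expected type I errors. *Biom. J.* 43.

## Appendix A. Proofs for Section 3

### A.1 Proof of Proposition 1

Any finite sets satisfy
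$$
\ell(A,C)\le d(A,B)+\ell(B,C).\tag{4}
$$
This is clear if $A$ or $B$ is empty. Otherwise, with $s=|A|\vee|B|$,
$$
\frac{|A\cap C|}{|A|}\ge\frac{|A\cap B|-|B\setminus C|}{s}\ge1-d(A,B)-\ell(B,C).
$$
Applying (4) to $(\mathcal S^{(m)},R^{(m)},\mathcal H^{(m)})$ gives the FDR bound. On a $\delta$-accurate problem, $\mathcal H$ satisfies (1), so a solution exists. Applying (4) to $(\mathcal H^{(m)},R^{(m)},\mathcal S^{(m)})$ then gives $\mathrm{FNR}^{(m)}\le2\delta$.

If $w=1$, the groups form a forest. Condition (1) depends only on the counts $|\mathcal S^{(m)}\cap R^{(m)}|$ and $|\mathcal S^{(m)}\setminus R^{(m)}|$. For each group $v$, store the count vectors attainable by subsets of $v$, over the layer of $v$ and the finer layers. Keep one subset for each vector. There are at most $(N+1)^{2M}$ vectors.

The table for $v$ is found by forming all sums of vectors from its children's tables, one child at a time. The group $v$ itself is counted exactly when the sum is nonzero. Combining the roots in the same way solves (1) in time $N^{O(M)}$. $\square$

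### A.2 Proof of Theorem 1

The program has polynomial size, which gives the running time.

**Feasibility.** On a $\delta$-accurate problem, put $x_v=1$ if $v$ meets $\mathcal H$, and $x_v=0$ otherwise. Let $f^{(l)}$ give unit mass to one relevant feature in each relevant listed group of layer $l$. Then (L1), (L2) and (L4) hold. So does (L3), since
$$
|\mathcal H^{(m)}\setminus R^{(m)}|\le\delta|\mathcal H^{(m)}|\le\delta' r_m .
$$

For the next two steps, condition on any lists for which the program is feasible, and fix a pair $(C,L)$.

**Missed groups.** Fix $l\in L$ and an active $g\in R^{(l)}$. Step 2 leaves $f^{(l)}(F_g)\ge1-M\gamma>0$. Let $I$ be the set of layers of $C$ incomparable with $l$. If $I$ is empty, a feature of $g$ is always added.

Otherwise, by transitivity, $I$ consists of consecutive layers of $C$, and every layer of $C$ above $I$ is coarser than $l$. Hence $g$ lies in a single node $v^*$ of the tree level immediately above $I$. Give the finest layer of $I$ height 1, so that $v^*$ has height $|I|+1$.

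Put $\mu(v)=f^{(l)}(F_g\cap v)$. By (L2), $\mu(v)\le x_v$. Let $p(v)$ be the probability that, in one round, $v$ contains a marked group of height 1 that meets $F_g$. We claim that $p(v)\ge\mu(v)/s$ at height $s$.

Each node $v$ is marked with probability $x_v$, which proves the claim for $s=1$. Let $v$ have height $s+1$. We may assume $x_v>0$. Given that $v$ is marked, its children $v'$ succeed independently with probabilities $p(v')/x_v$. By the induction hypothesis and concavity,
$$
p(v)\ge x_v\Big[1-\exp\Big\{-\frac{\mu(v)}{s\,x_v}\Big\}\Big]\ge(1-e^{-1/s})\,\mu(v)\ge\frac{\mu(v)}{s+1}.
$$
This proves the claim. At $v^*$, the middle bound gives $p(v^*)\ge(1-e^{-1/h})(1-M\gamma)$. All $K$ rounds therefore fail with probability at most $(e^{-1/h}+M\gamma)^K$.

By (L2), $f^{(l)}(g)\le1$ for each listed $g$. So (L4) implies that at most $\delta r_l/\gamma$ listed groups are inactive. Thus
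$$
\mathbb E|R^{(l)}\setminus T^{(l)}|\le b\,r_l\qquad\text{for every covered layer }l.\tag{5}
$$

**New groups.** Suppose that an unlisted group $v$ of layer $m$ contains the feature added for some $g\in R^{(l)}$. We distinguish three cases.

- If $l\preceq m$, then $g\subseteq v$, so $x_v\ge1-\gamma\ge\gamma$. By (L3), there are at most $\delta' r_m/\gamma$ such groups, counting all these layers $l$ together.
- If $m\prec l$, then $U_{g,m}$ was not deleted, so $f^{(l)}(U_{g,m})>\gamma$. Each group of layer $m$ lies in one group of layer $l$. Hence (L2) and (L3) give $\sum_g f^{(l)}(U_{g,m})\le\delta' r_m$. Each such $l$ therefore contributes at most $\delta' r_m/\gamma$ groups.
- If $l$ and $m$ are incomparable and $m\in C$, then $v$ was marked in some round. The expected number of such groups is at most $K\delta' r_m$.

For every layer $m$, the first two cases give at most $M\delta' r_m/\gamma$ groups per pair. If $m$ is protected, then for each pair either $m\in C$ or $m$ is comparable with all of $L$. The first alternative holds for exactly one pair. Hence
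$$
\mathbb E|T^{(m)}\setminus R^{(m)}|\le(K+2M/\gamma)\,\delta' r_m\qquad\text{for every protected layer }m.\tag{6}
$$

**Error rates.** Let $m$ be protected. If $r_m=0$, then (6) forces $T=\emptyset$. Otherwise, a nonempty output has $|\mathcal S^{(m)}|\ge(1-\gamma)r_m$ by Step 4. Its number of false groups is at most $|R^{(m)}\setminus\mathcal H^{(m)}|+|T^{(m)}\setminus R^{(m)}|$. Now (6) gives the FDR bound.

By (5) and Markov's inequality, the check in Step 4 fails with probability at most $Mb/\gamma$. On a $\delta$-accurate problem with $\mathcal H\ne\emptyset$, we have $|\mathcal H^{(m)}|\ge r_m/2>0$. Therefore
$$
\ell(\mathcal H^{(m)},T^{(m)})\le\delta+2|R^{(m)}\setminus T^{(m)}|/r_m .
$$
Together with (5), this gives the FNR bound. If $\mathcal H=\emptyset$, the FNR is zero. $\square$

## Appendix B. Proofs for Section 4

Throughout this appendix, $Q=\lceil1/\delta\rceil$. We give two auxiliary constructions and then prove Theorems 3, 2 and 4, in that order.

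### B.1 From covering problems to linear models

A *core* consists of the following objects.

- Two disjoint sets of layers $L\ne\emptyset$ and $J$, neither containing layer 1. Their union is convex: any layer lying between two of its members belongs to it.
- A finite set $F$, with a partition for each layer of $L\cup J$. These partitions respect the order.
- A division of $F$ into nonempty *blocks*. Each $l\in L$ owns $B$ blocks, and its blocks are groups of layer $l$.
- An integer $k\ge1$.

A *witness* is a set $W\subseteq F$ with exactly one feature from each block, subject to two conditions. It meets at most $k$ groups in each layer of $J$. In each layer $l\in L$, it meets at most $k$ groups other than the blocks owned by $l$.

For $T\subseteq F$, let $c_l(T)$ be the fraction of the blocks owned by $l$ that meet $T$. For $m\in J$, put
$$
t_m(T)=\frac{|T^{(m)}|}{k},\qquad\varphi_m(T)=\frac{(t_m(T)-1)_+}{t_m(T)+Q}.
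$$

**Partitions.** Add to $F$ a total of $Qk$ bundles, each consisting of $|L|B$ new features called *anchors*. Let $N$ be the resulting number of features. In each layer of $L\cup J$, every bundle is one new group. Any other layer consists of singletons if it lies below a member of $L\cup J$, and of a single group otherwise.

These partitions respect the order. To see this, let $m\prec m'$. There is nothing to check if the last rule made $m$ singletons or made $m'$ a single group. In the remaining case, $m'$ lies at or below a member of $L\cup J$. Then $m\in L\cup J$, and convexity gives $m'\in L\cup J$.

**Model.** Let $\tau=\lceil2\sqrt{\log N}\,\rceil$ and $A=2\tau+2$. There is one observation for each feature $j$ and one for each block $g$:
$$
y_j=\beta_j+\epsilon_j,\qquad y_g=NA\sum_{j\in g}\beta_j+\epsilon_g .
$$
The design has full column rank, and $n\le2N$. Given a witness $W$, set $\beta_j=A$ on the anchors, $\beta_j=1/N$ on $W$, and $\beta_j=0$ elsewhere.

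**Lists.** In each layer, list the groups that contain an anchor or an entire block. The lists do not depend on $W$, and every listed group is relevant.

In a layer of $L\cup J$, at least $Qk$ groups are listed and at most $k$ relevant groups are missed. In a singleton layer, at least $Q|L|B$ are listed and at most $|L|B$ are missed. In a single-group layer nothing is missed. The problem is therefore $\delta$-accurate.

To verify Remark 2, consider the rule that lists $v$ whenever some observation with design row supported in $v$ exceeds $\tau+1$ in absolute value. The event $\max_i|\epsilon_i|\le\tau$ has probability at least $1-2Ne^{-\tau^2/2}\ge1-2/N$. On this event the rule makes no false discovery, whatever $\boldsymbol\beta$ is. For the coefficients above, it returns exactly our lists on this event.

**Lemma 1.** *Fix $\delta,\alpha,\pi$ and $\gamma\in(0,1)$. Suppose that formulas can be mapped in polynomial time to cores with $B\ge100(Q+1)k/\gamma^2$ such that:*

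*(i) for a satisfiable formula, the core has a witness;*

*(ii) for an unsatisfiable formula, every random $T\subseteq F$ with $\mathbb E\varphi_m(T)<\alpha+\gamma$ for all $m\in J$ has $\mathbb Ec_l(T)\le\pi-\gamma$ for some $l\in L$.*

*If a polynomial-time procedure has FDR at most $\alpha$ and power at least $\pi$ in every layer of every $\delta$-accurate problem, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* The partitions, design and lists can be built without a witness. Draw $\boldsymbol y'$ with independent unit-variance Gaussian coordinates. Use mean $A$ for anchors and blocks, and mean $0$ for the features of $F$. Polynomially many digits of $\boldsymbol y'$, together with the procedure's coins, can be simulated in polynomial time within total variation $\gamma/10$. Run the procedure on $\boldsymbol y'$ and put $T=\mathcal S\cap F$.

Suppose that a witness $W$ exists. The mean of $\boldsymbol y'$ differs from $\boldsymbol X\boldsymbol\beta$ by a vector of norm $\sqrt{|W|}/N\le N^{-1/2}\le\gamma/10$. The two Gaussian laws are thus within total variation $\gamma/10$.

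In a layer $m\in J$, any selection has at least $|T^{(m)}|-k$ false groups and at most $|T^{(m)}|+Qk$ groups in all. Its false discovery proportion is therefore at least $\varphi_m(T)$. In a layer $l\in L$, the fraction of relevant groups that it finds is at most $c_l(T)+(Q+1)k/B$. Consequently the simulated output satisfies
$$
\mathbb E\varphi_m(T)\le\alpha+0.2\gamma\quad(m\in J),\qquad\mathbb Ec_l(T)\ge\pi-0.3\gamma\quad(l\in L).
$$

All these variables are computable and lie in $[0,1]$. By Hoeffding's inequality, $O(\gamma^{-2}\log M)$ independent runs estimate all their means within $\gamma/3$, with probability at least $2/3$. This distinguishes (i) from (ii). $\square$

In the reductions below, a block can be empty only if the formula is unsatisfiable. In that event we reject the formula at once.

### B.2 A Label Cover gadget

Take a Label Cover instance and an integer $q\ge2$, and write $u(e)$ for the endpoint of $e$ in $U$. The gadget has one block for each tuple $(e_1,\dots,e_q)$ of edges with a common endpoint in $V$. All tuples may be repeated equally often, so the number of blocks can be made as large as Lemma 1 requires.

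The features of a block are the tuples $(a_1,\dots,a_q)\in\Sigma_U^q$ with $\psi_{e_1}(a_1)=\dots=\psi_{e_q}(a_q)$. Different blocks have distinct features. The $i$th *label partition* groups all features by the pair $(u(e_i),a_i)$.

If the instance has value 1, a satisfying labeling picks one feature from every block. These features meet at most $|U|$ groups of each label partition.

**Lemma 2.** *Let $D\ge1$ and $\gamma\in(0,1)$, and suppose that the value is at most $\gamma^3/D^2$. If $T$ meets at most $D|U|$ groups in each of two label partitions, then $T$ meets at most a fraction $3\gamma$ of the blocks.*

*Proof.* Let the two partitions be the first and second, and let $T$ meet a fraction $c$ of the blocks. For $i=1,2$, let $A_i(u)$ be the set of labels $a$ such that $T$ meets the group $(u,a)$ of partition $i$. The average of $|A_i(u)|$ over $U$ is at most $D$.

A uniform block is obtained by drawing $v\in V$ uniformly and then drawing independent uniform edges at $v$. By regularity, each $e_i$ is uniform on $E$ and each $u(e_i)$ is uniform on $U$. By Markov's inequality, at least a fraction $c-2\gamma$ of the blocks meet $T$ and have $|A_i(u(e_i))|\le D/\gamma$ for $i=1,2$.

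Independently for each $i$ and $u$, draw $\lambda_i(u)$ uniformly from $A_i(u)$, using an arbitrary label if that set is empty. Over the random block and these draws,
$$
\mathbb P\big\{\psi_{e_1}(\lambda_1(u(e_1)))=\psi_{e_2}(\lambda_2(u(e_2)))\big\}\ge(c-2\gamma)(\gamma/D)^2 .
$$
Now label $U$ by $\lambda_1$, and label each $v\in V$ by $\psi_e(\lambda_2(u(e)))$ for a uniform edge $e$ at $v$. The probability above is the expected fraction of edges that this labeling satisfies. It is therefore at most $\gamma^3/D^2$, which gives $c\le3\gamma$. $\square$

### B.3 Proof of Theorem 3

**Upper bounds on power.** Fix $\delta$ and a small $\gamma>0$, and put $D=w(Q+1)/\gamma$. Apply Fact 2 with a constant $r$ for which $2^{-cr}\le\gamma^3/D^2$. Use the gadget with $q=w-1$, and set $k=w|U|$.

Given $T$, call $m\in J$ *light* if $t_m(T)\le(Q+1)/\gamma$. In a light layer, $T$ meets at most $D|U|$ groups. A layer that is not light has $\varphi_m(T)\ge1-\gamma$.

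Let $z$ be the fraction of layers in $J$ that are not light. Let $\bar\varphi$ and $\bar c$ be the averages of $\varphi_m(T)$ over $J$ and of $c_l(T)$ over $L$. Then $z\le\bar\varphi+\gamma$. We construct two cores such that, for unsatisfiable formulas, every $T$ satisfies
$$
\bar c\le\Phi(z)+3\gamma.\tag{7}
$$
The first has $\Phi=\Pi_w^+$ and the second has $\Phi=\Pi_w^-$.

*Any order of width $w$.* Choose $w$ pairwise incomparable layers. One of them forms $L$ and groups the gadget by blocks. The other $w-1$ form $J$ and carry the label partitions. A satisfiable formula gives a witness.

Suppose that the formula is unsatisfiable. If two layers are light, Lemma 2 gives $\bar c\le3\gamma$. Otherwise $z\ge(w-2)/(w-1)$, so $\Pi_w^+(z)=1$. This proves (7).

*The orders in (b).* Let $l_i\prec m_i$ be the two coarsest layers of the $i$th chain. Put $L=\{l_1,\dots,l_w\}$ and $J=\{m_1,\dots,m_w\}$. Let $F$ be the disjoint union of $w$ copies $F_1,\dots,F_w$ of the gadget.

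The copy $F_i$ is a single group in layer $m_i$. In layer $l_i$ it is divided into its blocks, which $l_i$ owns. Assign its $w-1$ label partitions to the indices $j\ne i$, and use the partition assigned to $j$ in both $l_j$ and $m_j$. These partitions respect the order. A satisfiable formula gives a witness, because $(w-1)|U|+1\le k$.

Suppose that the formula is unsatisfiable. By Lemma 2, $c_{l_i}(T)\le3\gamma$ whenever two layers of $J$ other than $m_i$ are light. There are three cases.

- With at least three light layers, $\bar c\le3\gamma$.
- With exactly two, $z=(w-2)/w$ and $\bar c\le2/w+3\gamma$.
- With at most one, $z\ge(w-1)/w$.

In view of (3), this proves (7).

Both choices of $\Phi$ are concave, nondecreasing and 2-Lipschitz on $[0,\infty)$. If a random $T$ has $\mathbb E\varphi_m(T)<\alpha+\gamma$ for all $m\in J$, then (7) and Jensen's inequality give
$$
\mathbb E\bar c\le\Phi(\alpha+2\gamma)+3\gamma\le\Phi(\alpha)+7\gamma .
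$$
Lemma 1 therefore applies with $\pi=\Phi(\alpha)+8\gamma$. Since $\gamma$ is arbitrary, $\Pi(\alpha,\delta)\le\Phi(\alpha)$.

**Attaining $\Pi_w^-$.** The limit in the theorem exists because $\Pi(\alpha,\delta)$ is monotone in $\delta$. Divide the layers into $w$ chains, and use the parameters of (2) with $a=2h$.

Two-chain mode on a uniformly random pair of chains has FDR at most $(w-2)/w+o(1)$ and power at least $2/w-o(1)$ in every layer. One-chain mode on a uniformly random chain has FDR at most $(w-1)/w+o(1)$ and power $1-o(1)$ in every layer.

Mixing these two procedures with the empty selection attains the majorant of (3), up to $o(1)$. An additional probability $o(1)$ of returning $\emptyset$ brings the FDR down to $\alpha$. This proves the general lower bound on the limit, and part (b).

**Attaining $\Pi_w^+$ in (a).** Here $M=w+1$. If $\mathcal H=\emptyset$, all lists are empty and we return $\emptyset$. Otherwise put
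$$
r_+=\sum_{m\ge2}r_m,\qquad\sigma_m=\frac{r_m}{r_+},\qquad\kappa=\frac{w-2}{w-1},\qquad q_m=\Big(1-\frac{\kappa}{1-\sigma_m}\Big)_+\quad(m\ge2).
$$
We claim that $\sum_mq_m\le1$. Each $q_m$ is at most $1/(w-1)$, so the claim holds if one of them is zero. If none is zero, the Cauchy–Schwarz inequality gives
$$
\sum_mq_m=w-\kappa\sum_m\frac1{1-\sigma_m}\le w-\frac{\kappa w^2}{w-1}=\frac{w}{(w-1)^2}\le1 .
$$
We may therefore choose a layer $m^*\ge2$ at random with $\mathbb P(m^*=m)\ge q_m$. Run one-chain mode with $C=\{1,m^*\}$. Every layer has power $1-o(1)$. Given the lists and $m^*$, layers 1 and $m^*$ have FDR $o(1)$.

Consider another layer $m$. Features added for layers comparable with $m$ create at most $M\delta' r_m/\gamma=o(r_m)$ unlisted groups, by Appendix A.2. Here $\gamma$ is the parameter of Algorithm 1. At most $r_+-r_m$ features are added for the remaining layers. Hence $|T^{(m)}|\le(1+o(1))r_+$.

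By Step 4, a nonempty output finds at least $(1-\gamma-\delta)r_m$ relevant groups in layer $m$. Its false discovery proportion there is at most $1-\sigma_m+o(1)$. Given the lists, the FDR in layer $m$ is thus at most
$$
(1-q_m)(1-\sigma_m)+o(1)\le\kappa+o(1).
$$
Mixing with the empty selection gives power $\min\{1,\alpha/\kappa\}-o(1)$ at level $\alpha$. This proves (a). $\square$

### B.4 Proof of Theorem 2

**The constant 2.** The upper bounds follow from Proposition 1. For the lower bound, give all layers $m\ge2$ the same partition, with one large group of $Q^2$ features and $Q$ small groups of $Q$ features.

Choose $\mathcal H$ at random as follows. Take the large group, remove $Q$ uniformly chosen features, and add one uniformly chosen feature from each small group. Let $R^{(1)}$ list the features of the large group, and let the other lists contain all groups. Every such problem is $\delta$-accurate.

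Take $\boldsymbol X=\boldsymbol I$ and let the nonzero coefficients tend to zero. The law of $\boldsymbol y$ converges in total variation to $N(\boldsymbol0,\boldsymbol I)$. It therefore suffices to consider selections independent of $\mathcal H$.

If such a selection contains $z\ge1$ features from the small groups, its false discovery proportion in layer 1, averaged over $\mathcal H$, is at least
$$
\frac1Q+\Big(1-\frac2Q\Big)\frac{z}{Q^2+z}.
$$
Suppose that its risk is at most $2\delta$. By Markov's inequality in layer 2, we have $z+1\ge(1-\sqrt\delta)(Q+1)$ with probability at least $1-2\sqrt\delta$. The average of $\mathrm{FDR}^{(1)}$ is then at least $(2-o(1))\delta$. This proves the lower bound for $\rho^*(\delta)$, and hence for $\rho(\delta)$.

**Part (a).** The upper bound follows from (2) in two-chain mode, with any fixed $a>h$.

For the lower bound, fix $0<a<a'<1$. Put $\alpha=a\delta\log(1/\delta)$ and $\gamma=\delta$, and take an instance of Fact 1. Choose incomparable layers $l,m$, and set $L=\{l\}$ and $J=\{m\}$.

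The features are the pairs $(\omega,i)$ such that $\omega$ belongs to the $i$th subset. Layer $l$ groups them by $\omega$, and these groups are the blocks. Layer $m$ groups them by $i$. Repeating all elements of $\Omega$ equally often makes $B$ large enough for Lemma 1. A cover by $k$ subsets gives a witness.

In case (ii) of Fact 1, every $T$ satisfies $1-c_l(T)\ge e^{-t_m(T)}-\delta$. Let a random $T$ have $\mathbb E\varphi_m(T)<\alpha+\delta$, and fix $\theta>0$ with $(1+\theta)a<a'$. With probability at least $\theta/(1+\theta)$ we have $\varphi_m\le(1+\theta)(\alpha+\delta)$. On this event,
$$
t_m\le\frac{1+Q\varphi_m}{1-\varphi_m}\le\{(1+\theta)a+o(1)\}\log\frac1\delta .
$$
For all sufficiently small $\delta$, it follows that
$$
1-\mathbb Ec_l(T)\ge\frac{\theta}{1+\theta}\,\delta^{(1+\theta)a+o(1)}-\delta\ge\delta^{a'}+\delta .
$$
By Lemma 1, no polynomial-time procedure guarantees FDR at most $\alpha$ and power at least $1-\delta^{a'}$. This is the stated trade-off. Since $\delta^{a'}\ge\alpha$ for small $\delta$, it also gives $\rho(\delta)\ge a\delta\log(1/\delta)$. Finally, $a<1$ was arbitrary.

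**Part (b).** A procedure with worst risk at most $\alpha$ has FDR at most $\alpha$ and power at least $1-\alpha$. Theorem 3 gives $1-\alpha\le\alpha(w-1)/(w-2)$, that is, $\alpha\ge(w-2)/(2w-3)$. If $w=3$, two-chain mode on a uniformly random pair of chains has risk at most $1/3+o(1)$. $\square$

### B.5 Proof of Theorem 4

Fix a rational $\gamma\in(0,1)$ with $8\gamma<\varepsilon$, and an integer $b$ with $b/(b+1)>a$. For a formula of size $s$, put $Q=2^{\lceil\log_2s\rceil^b}$ and $\delta=1/Q$. Use the first core of Appendix B.3.

The required value $\gamma^3/D^2$ is obtained from Fact 2 with $r=O((\log s)^b)$. The core and its linear model are therefore built in time $\exp\{O((\log s)^{b+1})\}$. They satisfy $N\ge Q$ and $\log N=O((\log s)^{b+1})$. Since $a(b+1)<b$, we have $\delta\le\delta_N$ for all large $s$.

Satisfiable formulas thus give $\delta_N$-accurate problems, with $N\to\infty$ as $s\to\infty$. If a procedure as in the theorem existed, the test in the proof of Lemma 1 would decide satisfiability in time $\exp\{O((\log s)^{b+1})\}$. This contradicts the assumption. $\square$
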